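# Optimal-Transport Flows as Convex Priors: Sharp Recovery Guarantees for Plug-and-Play Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play flow matching (PnP-Flow) restores images with the denoiser of an optimal-transport flow. This denoiser is the proximal map of a convex function, so one might expect it to be too weak for nonconvex image distributions. We prove that this function is a strong regularizer for *every* distribution. It recovers any image of probability $e^{-H}$ in $\mathbb R^n$ from about $n(1-e^{-2H/n})\le 2H$ Gaussian measurements, and no convex regularizer can guarantee a lower threshold. The guarantee is stable under noise and extends to continuous distributions. PnP-Flow with a geometric schedule attains it at a linear rate from any starting point, and extrapolation with averaged noise draws reduces the bound on the number of iterations to its square root. The learned vector field need not be Lipschitz. We also identify the continuous limit of PnP-Flow and bound its denoising and inpainting errors.

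## 1. Introduction

The task in image restoration is to estimate $x^*\in\mathbb R^n$ from an observation
$$\omega=\mathcal Ax^*+\nu\in\mathbb R^m,$$
where $\mathcal A$ is a linear degradation and $\nu$ is noise. The classical estimate minimizes the sum of $f(x)=\frac12\|\mathcal Ax-\omega\|^2$ and a convex regularizer. Convexity gives global convergence and stability, but its recovery theory relies on special structure such as sparsity or low rank. Plug-and-play (PnP) methods [1] use a learned denoiser instead. PnP-Flow [2] builds this denoiser from a flow matching model trained with the optimal transport (OT) coupling.

Jia et al. [3] proposed a stochastic differential equation as a surrogate for PnP-Flow. It led them to a geometric schedule, a Lipschitz penalty and an extrapolation step. Their error bound compares the trajectories driven by the learned and exact vector fields, and it grows exponentially with the Lipschitz constant. It leaves open whether either trajectory comes close to $x^*$.

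We answer this question for every data distribution $p$ and for random degradations. With the OT flow, PnP-Flow is a proximal gradient method whose regularizer is the convex Brenier potential $g$ of $p$. Our key observation is that the subgradients of $g$ over a set $K$ of images fill a set of Gaussian measure at least $p(K)$. A likely image is therefore a sharp corner of the graph of $g$, even when it lies deep inside the convex hull of the data.

### 1.1. Our Contributions

- **A convex regularizer for every distribution.** Minimizing $g$ recovers an image of probability $e^{-H}$ from about $n(1-e^{-2H/n})$ Gaussian measurements. For an image that costs $b$ bits per pixel, the sampling ratio is $1-4^{-b}$; see Theorem 5.1.
- **Optimality.** In the worst case over distributions and images of a given probability, no convex regularizer has a lower threshold; see Theorem 5.2.
- **Convergence and acceleration.** The extrapolated iteration of [3] attains this guarantee at a linear rate and tolerates a fixed error in the vector field; see Theorem 4.5.
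- **Continuous limit, denoising and inpainting.** We identify the limit of PnP-Flow and give error bounds for these two tasks; see Theorems 3.1, 4.1 and 5.3.

### 1.2. Additional Related Works

The proximal form of the OT vector field, including for singular data, is given by Fukumizu et al. [4]. We study the statistical quality of the resulting regularizer.

Jalal et al. [5] showed that posterior sampling needs a number of measurements proportional to a log-covering number of the prior. They assume an exact posterior sampler. Recovery guarantees for iterative methods cover convex sets and low-rank Gaussian mixtures [6], sparse priors [7], or operators that are injective on a tangent cone of the convex hull of the data [8]. Convergence of annealed PnP schemes is studied in [9].

The closest result for convex regularizers is due to Chandrasekaran et al. [10]: $9\log M$ measurements recover a vertex of a vertex-transitive polytope with $M$ vertices. We borrow their idea of passing from the volume of a normal cone to a measurement bound. Our theorem needs neither symmetry nor convex position, and has the sharp leading constant $2$. Other criteria for optimal regularizers are studied in [11, 12].

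### 1.3. Organization

Section 2 sets up the flow and the algorithm, and Section 3 derives the continuous limit. Section 4 contains the error and convergence analysis. Section 5 proves the recovery theorems and their optimality.

## 2. Preliminaries

### 2.1. Flow Matching with Straight-Line Paths

Let $p$ be any probability measure on $\mathbb R^n$, let $q=\mathcal N(0,I_n)$, and let $\xi\sim q$. By the Brenier–McCann theorem [13], there is a convex $\varphi:\mathbb R^n\to\mathbb R$ whose gradient $T=\nabla\varphi$ pushes $q$ to $p$. Define
$$g(x)=\sup_\zeta\{\langle\zeta,x\rangle-\varphi(\zeta)\},\qquad J_\sigma=\operatorname{prox}_{\sigma g}.$$
The function $g$ is closed, convex, coercive and bounded below. Moreover, $\zeta\in\partial g(T\zeta)$ wherever $T\zeta$ is defined.

The OT flow moves $\zeta$ along $y=(1-t)\zeta+tT\zeta$ with velocity $u_t(y)=T\zeta-\zeta$. Since $y/t=T\zeta+\frac{1-t}{t}\zeta$, its denoiser $D_t=\operatorname{Id}+(1-t)u_t$ satisfies
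$$D_t(y)=J_\sigma(y/t),\qquad \sigma=(1-t)/t,\quad 0<t<1. \tag{1}$$
We use (1) to define $D_t$ and $u_t$ on all of $\mathbb R^n$.

**Remark 1.** The flow lines need not fill space, but (1) is the only extension for which $y\mapsto D_t(ty)$ is firmly nonexpansive. Indeed, for such an extension put $x=D_t(ty)$ and $\zeta=(y-x)/\sigma$. Then $\langle\nabla\varphi(\zeta')-x,\zeta'-\zeta\rangle\ge0$ for almost every $\zeta'$. Integrating along rays from $\zeta$ gives $x\in\partial\varphi(\zeta)$, that is, $x=J_\sigma(y)$.

### 2.2. PnP-Flow for Image Restoration

Let $\tilde u_t$ be a measurable learned field and $\tilde D_t=\operatorname{Id}+(1-t)\tilde u_t$. Starting from $x_{-1}=x_0$, we study
$$
\begin{cases}
w_k=x_k+h(x_k-x_{k-1}),\\
z_k=w_k-\gamma_k\nabla f(w_k),\\
y_{k,i}=(1-l_k)\xi_{k,i}+l_kz_k,\qquad i=1,\dots,B,\\
x_{k+1}=\frac1B\sum_{i=1}^B\tilde D_{l_k}(y_{k,i}),
\end{cases} \tag{2}
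$$
where the $\xi_{k,i}\sim q$ are independent of each other and of $(\mathcal A,\omega)$. The case $h=0$ is PnP-Flow with averaging over $B$ draws [2, Remark 3]. Extrapolation, $h>0$, was added in [3]. We describe the schedule by $\sigma_k=(1-l_k)/l_k$, so that $D_{l_k}(y_{k,i})=J_{\sigma_k}(z_k+\sigma_k\xi_{k,i})$.

### 2.3. Standard Inequalities

**(F1) Talagrand's inequality** [14]. A random vector $Z$ can be coupled with $\xi$ so that $\mathbb E\|\xi-Z\|^2\le2\,\mathrm{KL}(\operatorname{law}Z\,\|\,q)$.

**(F2) Gaussian concentration** [15]. A real $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le L^2$ and $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2L^2/2}$ for all real $s$.

**(F3) Gordon's inequality** [16]. If $\mathcal A$ has independent $\mathcal N(0,1)$ entries, $\xi'\sim\mathcal N(0,I_m)$ and $S$ is continuous, then
$$\mathbb E\min_{\|e\|=1}\{\|\mathcal Ae\|+S(e)\}\ge\mathbb E\|\xi'\|-\mathbb E\max_{\|e\|=1}\{\langle\xi,e\rangle-S(e)\}.$$
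By (F2), $\mathbb E\|\xi'\|\ge\sqrt{m-1}$.

**(F4) The proximal gradient inequality** [17]. Let $G$ be proper and convex, let $\gamma\ge0$ with $\gamma\|\mathcal A\|^2\le1$, and put $\Phi=G+\gamma f$. If $a=\operatorname{prox}_G(w-\gamma\nabla f(w))$, then for every $x$,
$$2\Phi(a)+\|a-x\|^2\le2\Phi(x)+\|w-x\|^2.$$

## 3. The Continuous Limit of PnP-Flow

If $x=D_t(y)$, then (1) gives $-x+u_t(y)\in-\partial g(x)$. This suggests reading the drift $-x+u_t(x)-\beta\nabla f(x)$ of [3] as a negative subgradient of $\Psi=g+\beta f$. The next theorem justifies this for every $p$ and every $\mathcal A$.

**Theorem 3.1.** *Let $\tilde u=u$, $h=0$, $\sigma_k\le\bar\sigma$ and $\gamma_k=\beta\sigma_k$, where $\beta>0$ and $\beta\bar\sigma\|\mathcal A\|^2\le1$. Suppose $g(x_0)<\infty$, and let $X$ solve $\dot X\in-\partial\Psi(X)$ with $X(0)=x_0$. With $t_k=\sum_{j<k}\sigma_j$,*
$$\mathbb E\|x_k-X(t_k)\|^2\le2\bar\sigma\big(\Psi(x_0)-\inf\Psi+nt_k\big).$$

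*Proof.* Write $X_k=X(t_k)$. The gradient flow exists, decreases $\Psi$, and satisfies $\frac{d}{dt}\|X-x\|^2\le2(\Psi(x)-\Psi(X))$ for every $x$ [18]. Integrating with $x=x_{k+1}$ gives
$$\|X_{k+1}-x_{k+1}\|^2+2\sigma_k\Psi(X_{k+1})\le\|X_k-x_{k+1}\|^2+2\sigma_k\Psi(x_{k+1}).$$
Let $x^i=J_{\sigma_k}(z_k+\sigma_k\xi_{k,i})$. By (F4) with $G=\sigma_k(g-\langle\xi_{k,i},\cdot\rangle)$,
$$\|X_k-x^i\|^2+2\sigma_k\Psi(x^i)\le\|X_k-x_k\|^2+2\sigma_k\Psi(X_k)+2\sigma_k\langle\xi_{k,i},x^i-X_k\rangle.$$
The last inner product has mean $\mathbb E\langle\xi_{k,i},x^i-J_{\sigma_k}(z_k)\rangle\le n\sigma_k$. Averaging over $i$ and using convexity, we get
$$\mathbb E\|X_{k+1}-x_{k+1}\|^2\le\mathbb E\|X_k-x_k\|^2+2\bar\sigma\big(\Psi(X_k)-\Psi(X_{k+1})+n\sigma_k\big).$$
Summing over $k$ proves the claim. ∎

## 4. Error and Convergence Analysis of PnP-Flow

### 4.1. Error Estimation

The OT flow is trained on noise that is coupled to the image, whereas (2) adds independent noise. We first show that $D_t$ removes independent noise as well.

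**Theorem 4.1.** *For every $x\in\mathbb R^n$, $\sigma>0$ and probability measure $\pi$,*
$$\mathbb E\|J_\sigma(x+\sigma\xi)-x\|^2\le\int\|x'-x\|^2\,\pi(dx')+2\sigma^2\,\mathrm{KL}(\pi\|p).$$

*Proof.* We may assume $\mathrm{KL}(\pi\|p)<\infty$. Let $Z$ have density $\frac{d\pi}{dp}\circ T$ with respect to $q$. Then $TZ\sim\pi$ and $\mathrm{KL}(\operatorname{law}Z\|q)=\mathrm{KL}(\pi\|p)$. Couple $Z$ with $\xi$ by (F1), and put
$$e=J_\sigma(x+\sigma\xi)-x,\qquad a=TZ-x,\qquad b=\sigma(\xi-Z).$$
We have $\xi-e/\sigma\in\partial g(x+e)$ and $Z\in\partial g(x+a)$. Monotonicity of $\partial g$ gives $\langle b-e,e-a\rangle\ge0$, so $e$ lies in the ball with diameter $[a,b]$. Hence
$$\|e\|^2\le\tfrac14\big(\|a+b\|+\|a-b\|\big)^2\le\|a\|^2+\|b\|^2.$$
Take expectations. ∎

Inequalities of this form are known for exponential weights [19]. Here one convex penalty achieves the bound at all noise levels.

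For restoration we need the local shape of $g$. From now on, $K$ is a Borel set with
$$x^*\in K,\qquad \operatorname{diam}K\le r,\qquad p(K)\ge2e^{-H}. \tag{3}$$
Write $W(K)=\mathbb E\sup_{x\in K}\langle\xi,x\rangle$ for its Gaussian width, and set
$$\bar x=\frac1{p(K)}\int_Kx\,p(dx),\qquad \varepsilon_K=3\big(W(K)+r\sqrt{2H}\big),\qquad d_n(H)=n\big(1-e^{-2H/n}\big).$$
Note that $\|x^*-\bar x\|\le r$ and $d_n(H)\le2H$. If $x^*$ is an atom of $p$, we may take $K=\{x^*\}$ and $r=\varepsilon_K=0$.

**Lemma 4.2.** *We have $g(\bar x)<\infty$, and there is a compact set $\mathcal C$ with $q(\mathcal C)\ge e^{-H}$ such that*
$$g(\bar x+e)\ge g(\bar x)+S(e)-\varepsilon_K\quad\text{for all }e,\qquad\text{where } S(e)=\max_{\zeta\in\mathcal C}\langle\zeta,e\rangle. \tag{4}$$
*Moreover,*
$$\mathbb E\operatorname{dist}(\xi,\mathcal C)^2\le2H,\qquad \mathbb E\operatorname{dist}(\xi,e^{-H/n}\mathcal C)^2\le d_n(H). \tag{5}$$

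*Proof.* Let $Z$ have law $q$ conditioned on $T^{-1}(K)$, a set of measure $p(K)$. The gradient of $\varphi$ is bounded on this set. By convexity $\varphi$ is Lipschitz there, so $\varphi(Z)$ is integrable. Jensen's inequality gives
$$g(\bar x)\le\mathbb Eg(TZ)=\mathbb E[\langle Z,TZ\rangle-\varphi(Z)]<\infty.$$
Consider the continuous function $\Gamma(\zeta)=\varphi(\zeta)+g(\bar x)-\langle\zeta,\bar x\rangle\ge0$. Then
$$\mathbb E\Gamma(Z)\le\mathbb E\langle Z,TZ-\bar x\rangle\le\mathbb E\sup_{x\in K}\langle Z,x-\bar x\rangle\le W(K)+r\sqrt{2H}.$$
The last step uses (F1), since the supremum is $r$-Lipschitz in $Z$.

By Markov's inequality, $q\{\Gamma\le\varepsilon_K\}\ge\frac23p(K)$. This also holds when $\varepsilon_K=0$. Let $\mathcal C$ be the intersection of this set with a sufficiently large closed ball. For $\zeta\in\mathcal C$,
$$g(\bar x+e)\ge\langle\zeta,\bar x+e\rangle-\varphi(\zeta)=g(\bar x)+\langle\zeta,e\rangle-\Gamma(\zeta),$$
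which proves (4).

Now let $Z$ have law $q(\cdot\mid\mathcal C)$. The first bound in (5) follows from (F1). For the second, put $\tau=e^{H/n}$ and $s=\mathbb E\|Z\|^2$. Then
$$\mathrm{KL}(\operatorname{law}(\tau Z)\|q)=-\log q(\mathcal C)-n\log\tau+\tfrac12(\tau^2-1)s\le\tfrac12(\tau^2-1)s.$$
By (F1), some coupling has $\mathbb E\|\xi-\tau Z\|^2\le(\tau^2-1)s$, that is, $2\tau\mathbb E\langle\xi,Z\rangle\ge n+s$. For this coupling,
$$\mathbb E\|\xi-Z/\tau\|^2\le n-\frac{n+s}{\tau^2}+\frac{s}{\tau^2}=d_n(H).\qquad∎$$

The last calculation is a form of the dimensional Talagrand inequality [20].

### 4.2. Convergence Rates of PnP-Flow

We analyze (2) under a growth condition, which Section 5 derives from Lemma 4.2. Linear convergence under such conditions is a classical theme [21, 22]. The work here is to handle renoising, extrapolation and an inexact field together.

**Assumption 4.3.** There are $\delta,\tau>0$ and $\varepsilon\ge0$ such that, for all $e\in\mathbb R^n$,
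$$g(\bar x+e)-g(\bar x)+\tau\|\mathcal Ae\|\ge\delta\|e\|-\varepsilon.$$

The mean of the renoised denoiser is again a proximal map. This is an instance of the proximal average [23].

**Lemma 4.4.** *There are convex functions $g_\sigma$ with $\mathbb EJ_\sigma(z+\sigma\xi)=\operatorname{prox}_{\sigma g_\sigma}(z)$ and $g_\sigma\le g\le g_\sigma+\sigma n/2$. The function $g_\sigma+\sigma n/2$ is nondecreasing in $\sigma$.*

*Proof.* Define
$$g_\sigma(x)=\inf\Big\{\mathbb E\Big[g(X)-\langle\xi,X\rangle+\frac{\|X-x\|^2}{2\sigma}\Big]:\ X=X(\xi)\in L^2,\ \mathbb EX=x\Big\}.$$
This is a partial minimum of a convex functional, so it is convex. Taking $X=x$ gives $g_\sigma\le g$. Jensen's inequality and completing the square give $g_\sigma\ge g-\sigma n/2$.

For $0<s<1$, replacing $X$ by $x+s(X-x)$ gives
$$g_{s\sigma}\le sg_\sigma+(1-s)g\le g_\sigma+(1-s)\sigma n/2,$$
which is the monotonicity.

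Finally, minimizing $\sigma g_\sigma(x)+\frac12\|x-z\|^2$ amounts to minimizing $\mathbb E[\sigma g(X)-\sigma\langle\xi,X\rangle+\frac12\|X-z\|^2]$ over all $X$ and setting $x=\mathbb EX$. The pointwise minimizer is $X=J_\sigma(z+\sigma\xi)$. ∎

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. Let Assumption 4.3 hold, and take*
$$\Lambda\ge\|\mathcal A\|,\quad \Lambda>0,\quad \eta\ge\|\omega-\mathcal A\bar x\|,\quad R\ge\|x_0-\bar x\|,\quad \kappa^2\ge(n+\tau^2\Lambda^2)/\delta^2.$$
*Choose $\alpha\in(0,1]$, $B\ge1$, and*
$$h=(1-\alpha)^2,\qquad 0<\mu\le c\min\Big\{\alpha,\frac1{\alpha\kappa^2},\frac B{\kappa^2}\Big\}, \tag{6}$$
$$\sigma_0\ge\frac{\mu R}{c\delta},\qquad 1-\mu\le\frac{\sigma_{k+1}}{\sigma_k}\le1,\qquad \gamma_k=\min\Big\{\frac1{\Lambda^2},\frac{\tau\sigma_k}\eta\Big\}, \tag{7}$$
*with $\gamma_k=\Lambda^{-2}$ if $\eta=0$. Suppose $\|\tilde u_{l_k}(y_{k,i})-u_{l_k}(y_{k,i})\|\le c\delta$ at all queried points. Then, with probability at least $1-3Ne^{-n}$,*
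$$\|x_k-\bar x\|\le\frac{\delta\sigma_k}{9\alpha\mu}+\frac2c\cdot\frac{\varepsilon+3\tau\eta}\delta\qquad\text{for }1\le k\le N.$$

*Proof.* We take $c\le1/12$ and write $O(c)$ for a quantity bounded by an absolute constant times $c$. Put
$$E_*=\frac{\varepsilon+3\tau\eta}\delta,\qquad P_k=\frac{\delta\sigma_k}{18\mu}+\frac{\alpha E_*}c,\qquad \mu_k=\frac{\delta\sigma_k}{18P_k}.$$
Then $\mu_k\le\mu$ and $(1-\mu_k)P_k\le P_{k+1}\le P_k$. Since $\delta\sigma_k=18\mu_kP_k$, $\alpha E_*\le cP_k$ and $n\le\kappa^2\delta^2$, condition (6) gives
$$\alpha\kappa^2\delta^2\sigma_k^2+\alpha\delta\sigma_kE_*+n\sigma_k^2/B=O(c)\,\mu_kP_k^2. \tag{8}$$

*Step 1: the objective.* The sequence $\beta_k=\gamma_k/\sigma_k$ is nondecreasing, and $\gamma_k$ is nonincreasing. Define
$$G_k=g_{\sigma_k}+\frac{\sigma_kn}2-g(\bar x)+\varepsilon+\tau\eta+\frac{\tau^2}{\beta_k},\qquad \Delta_k=\sigma_kG_k+\gamma_kf.$$
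Lemma 4.4, Assumption 4.3 and the inequality $\tau\|\mathcal Ax-\omega\|\le\tau^2/\beta_k+\beta_kf(x)/2$ give
$$\Delta_k(x)\ge\delta\sigma_k\|x-\bar x\|+\gamma_kf(x)/2. \tag{9}$$
Lemma 4.4 also gives $G_k\le G_{k-1}$. With $s=\sigma_k/\sigma_{k-1}$, it follows from (9) that
$$\Delta_k\le s\Delta_{k-1}+(1-s)\gamma_{k-1}f\le(2-s)\Delta_{k-1}\le(1+\mu)\Delta_{k-1}. \tag{10}$$
Since $\tau^2/\beta_k\le\tau^2\Lambda^2\sigma_k+\tau\eta$ and $\beta_kf(\bar x)\le\tau\eta/2$, (8) gives
$$\alpha\Delta_k(\bar x)\le\alpha\kappa^2\delta^2\sigma_k^2+\alpha\delta\sigma_kE_*=O(c)\,\mu_kP_k^2. \tag{11}$$

*Step 2: an energy inequality.* Let $a_0=x_0$, and let $a_{k+1}=\operatorname{prox}_{\sigma_kg_{\sigma_k}}(z_k)$ be the ideal output of step $k$. Put
$$\rho_k=x_k-a_k,\qquad e_k=a_k-\bar x,\qquad b_k=e_k-(1-\alpha)e_{k-1},$$
$$v_k=(1-\alpha)b_k+\alpha^2e_k=(\alpha+h)e_k-he_{k-1},\qquad \chi_k=(1+h)\rho_k-h\rho_{k-1}.$$
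For $k\ge1$, apply (F4) at $x=(1-\alpha)a_k+\alpha\bar x$. Here $a_{k+1}-x=b_{k+1}$ and $w_k-x=v_k+\chi_k$. Convexity, (10) and $\mu\le\alpha/2$ yield
$$2\Delta_k(a_{k+1})+\|b_{k+1}\|^2\le(2-\alpha)\Delta_{k-1}(a_k)+2\alpha\Delta_k(\bar x)+\|v_k+\chi_k\|^2.$$
From $\alpha e_{k+1}=(1-\alpha)\alpha e_k+\alpha b_{k+1}$ and the definition of $v_k$,
$$\alpha^2\|e_{k+1}\|^2\le(1-\alpha)\alpha^2\|e_k\|^2+\alpha\|b_{k+1}\|^2,$$
$$\|v_k\|^2=(1-\alpha)\|b_k\|^2+\alpha^3\|e_k\|^2-\alpha(1-\alpha)\|b_k-\alpha e_k\|^2.$$
Define
$$\mathcal E_k=(1-\alpha)\|b_k\|^2+\alpha^2\|e_k\|^2+2\Delta_{k-1}(a_k),\qquad \mathcal D_k=(1-\alpha)\|b_k-\alpha e_k\|^2+\Delta_{k-1}(a_k).$$
The three preceding relations combine to
$$\mathcal E_{k+1}\le\mathcal E_k-\alpha\mathcal D_k+2\alpha\Delta_k(\bar x)+2\langle v_k,\chi_k\rangle+\|\chi_k\|^2. \tag{12}$$

*Step 3: contraction.* Let $Y_k=\mathcal E_k/P_k^2$, and suppose $Y_k\le1$. Then $\|v_k\|\le P_k$ and $\alpha\|e_k\|\le P_k$. By (9),
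$$\mathcal D_k\ge18\mu_kP_k\|e_k\|\ge18\mu_k\alpha\|e_k\|^2.$$
Also $\mathcal E_k\le2\mathcal D_k+3\alpha^2\|e_k\|^2$. Since $\mu_k\le\alpha/12$, these imply $\alpha\mathcal D_k\ge3\mu_k\mathcal E_k$. Using $1-3\mu_k\le(1-\mu_k)^3$ and (11) in (12), we obtain
$$Y_{k+1}\le(1-\mu_k)Y_k+O(c)\mu_k+\frac{2\langle v_k,\chi_k\rangle+\|\chi_k\|^2}{P_{k+1}^2}. \tag{13}$$

*Step 4: sampling and network errors.* Let $\mathcal F_j$ be generated by the draws in steps $0,\dots,j-1$. We have $\rho_0=0$. For $j\ge1$, split $\rho_j=\rho_j'+\rho_j''$, where
$$\rho_j'=\frac1B\sum_iJ_{\sigma_{j-1}}(z_{j-1}+\sigma_{j-1}\xi_{j-1,i})-a_j.$$
The hypothesis on $\tilde u$ gives $\|\rho_j''\|\le c\delta\sigma_{j-1}$.

Given $\mathcal F_{j-1}$, the vector $\rho_j'$ is a centered $\sigma_{j-1}/\sqrt B$-Lipschitz function of the new draws. Apply (F2) first to its coordinates and then to its norm. Outside an event of probability $Ne^{-n}$, this gives $\|\rho_j'\|\le3\sigma_{j-1}\sqrt{n/B}$ for all $j\le N$. For $j\in\{k-1,k\}$ we have $\sigma_{j-1}\le2\sigma_k$, so (8) gives
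$$\|\rho_j'\|^2=O(c)\mu_kP_k^2,\qquad\|\rho_j''\|=O(c)\mu_kP_k. \tag{14}$$

The vector $v_k$ is $\mathcal F_{k-1}$-measurable, but it depends on $\rho_{k-1}$. For $k\ge2$, let $v_k^0$ be its value when $x_{k-1}$ is replaced by $a_{k-1}$ in the computation of $a_k$. Then $v_k^0$ is $\mathcal F_{k-2}$-measurable. The gradient step and the proximal map are nonexpansive, so
$$\|v_k-v_k^0\|\le(\alpha+h)(1+h)\|\rho_{k-1}\|\le2\|\rho_{k-1}\|.$$
In particular, $\|v_k^0\|\le2P_k$ when $Y_k\le1$ and $c$ is small. Define
$$M_k=\frac{2(1+h)\langle v_k,\rho_k'\rangle}{P_{k+1}^2}\mathbf 1_{\{\|v_k\|\le P_k\}},\qquad M_k'=-\frac{2h\langle v_k^0,\rho_{k-1}'\rangle}{P_{k+1}^2}\mathbf 1_{\{\|v_k^0\|\le2P_k\}},$$
with $M_1'=0$. By (14), all other error terms in (13) are $O(c)\mu_k$. For small $c$, therefore, $Y_k\le1$ implies
$$Y_{k+1}\le(1-\mu_k)Y_k+\mu_k/2+M_k+M_k'. \tag{15}$$

*Step 5: induction.* The sequences $M_j$ and $M_j'$ are martingale differences for the filtrations $\mathcal F_j$ and $\mathcal F_{j-1}$, respectively. By (F2) and (8), each term is conditionally sub-Gaussian with variance parameter $O(c)\mu_j/n$.

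Let $\pi_{j,k}=\prod_{i=j+1}^k(1-\mu_i)$, so that $\sum_{j=1}^k\pi_{j,k}\mu_j=1-\pi_{0,k}$. Each of the sums $\sum_{j\le k}\pi_{j,k}M_j$ and $\sum_{j\le k}\pi_{j,k}M_j'$ is sub-Gaussian with variance parameter $O(c)/n$. For small $c$, all these sums with $k<N$ are at most $1/4$, outside an event of probability $2Ne^{-n}$.

For the first step, (F4) at $x=\bar x$ gives
$$2\Delta_0(a_1)+\|e_1\|^2\le2\Delta_0(\bar x)+\|e_0\|^2.$$
By (7), $\|e_0\|\le18cP_0$. Together with (11) and $\mu_0\le\alpha$, this shows $Y_1=O(c)\le1/2$. If $Y_1,\dots,Y_k\le1$, iterating (15) gives
$$Y_{k+1}\le\pi_{0,k}Y_1+\tfrac12(1-\pi_{0,k})+\tfrac12\le1.$$
Thus $\|e_k\|\le P_k/\alpha$ for all $k\le N$. By (14), $\|\rho_k\|\le P_k$. Hence $\|x_k-\bar x\|\le2P_k/\alpha$, which is the claim. ∎

**Remark 2.** The theorem bears on each of the three proposals in [3].

- *Schedule.* Geometric decay gives linear convergence. If $R\le\sqrt n$, the schedule $1-l_k=\lambda^k/2$ satisfies (7) whenever $1-\mu\le\lambda^2<1$. Indeed, $\sigma_0=1$, $\mu\le c/\kappa$ and $\sigma_{k+1}/\sigma_k\ge\lambda^2$.
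- *Lipschitz constant.* No regularity of $\tilde u$ is used. A field error of at most $c\delta$ does not enter the final error bound.
- *Extrapolation.* Let $\kappa\ge1$. With $h=0$, the decaying term halves every $O(\kappa^2)$ iterations. With $\alpha=1/\kappa$ and $B\ge\kappa$ parallel draws, it halves every $O(\kappa)$ iterations.

## 5. Recovery Guarantees for PnP-Flow

### 5.1. Gaussian Measurements

We can now prove the main result. The letter $C$ denotes an absolute constant.

**Theorem 5.1.** *Let $p$ be any probability measure, and let $x^*$ and $K$ satisfy (3). Let $\mathcal A$ have independent $\mathcal N(0,1)$ entries, where $d_n(H)+1<m\le n$. Put*
$$\delta_0=\tfrac12\Big(\sqrt{m-1}-\sqrt{d_n(H)}\Big).$$
*With probability at least $1-3e^{-\delta_0^2/2}$ over $\mathcal A$, the following hold for all $\nu$ and all $\eta\ge\|\nu\|+2r\sqrt m$.*

*(a) Every solution $\hat x$ of the convex program $\min\{g(x):\|\mathcal Ax-\omega\|\le\eta\}$ satisfies*
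$$\|\hat x-x^*\|\le C\,\frac{\eta+W(K)}{\delta_0}.$$

*(b) Put $\tau=e^{H/n}$, $\delta=\tau\delta_0$, $\Lambda=3\sqrt n$ and $\kappa=\sqrt{10n}/\delta_0$, and let $R>\|x_0-x^*\|+r$. Run (2) with parameters (6)–(7), with $\sigma_k=\frac{\mu R}{c\delta}(1-\mu)^k$, and with field error at most $c\delta$ at the queried points. With probability at least $1-3Ne^{-n}$ over the draws,*
$$\|x_k-x^*\|\le\frac{CR}\alpha(1-\mu)^k+C\,\frac{\eta+W(K)}{\delta_0}\qquad\text{for }1\le k\le N.$$

*Proof.* Take $\mathcal C$ and $S$ from Lemma 4.2, and let
$$F(\mathcal A)=\min_{\|e\|=1}\{\|\mathcal Ae\|+S(e)/\tau\}.$$
For unit $e$, we have $\langle\xi,e\rangle-S(e)/\tau\le\operatorname{dist}(\xi,\mathcal C/\tau)$. So (F3) and (5) give $\mathbb EF\ge2\delta_0$. The function $F$ is $1$-Lipschitz in the Frobenius norm. By (F2) and the standard bound $\mathbb E\|\mathcal A\|\le\sqrt m+\sqrt n$, each of
$$F\ge\delta_0,\qquad\|\mathcal A\|\le3\sqrt n,\qquad\|\mathcal A(x^*-\bar x)\|\le2r\sqrt m$$
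fails with probability at most $e^{-\delta_0^2/2}$.

Suppose all three hold. By (4) and homogeneity, Assumption 4.3 holds with $\delta=\tau\delta_0$ and $\varepsilon=\varepsilon_K$. Also $\|\omega-\mathcal A\bar x\|\le\eta$. The inequality $se^{-s}\le1-e^{-s}$ at $s=2H/n$ gives $2H/\tau^2\le d_n(H)\le m$. Therefore
$$r+\frac{\varepsilon_K+3\tau\eta}\delta\le C\,\frac{\eta+W(K)}{\delta_0}.$$

In (a), $\bar x$ is feasible, so $g(\hat x)\le g(\bar x)$ and $\|\mathcal A(\hat x-\bar x)\|\le2\eta$. Assumption 4.3 gives $\delta\|\hat x-\bar x\|\le\varepsilon_K+2\tau\eta$, which proves (a). Part (b) follows from Theorem 4.5, since $(n+\tau^2\Lambda^2)/\delta^2\le10n/\delta_0^2$. ∎

**Remark 3.** Three cases illustrate the theorem.

- *Discrete data.* For an atom and noiseless measurements, take $K=\{x^*\}$ and $\eta=0$. The convex program returns $x^*$ exactly, and the bound in (b) has no error floor. If $m/n$ exceeds $d_n(H)/n$ by a fixed margin, the convergence rate is independent of the dimension.
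- *Low-dimensional data.* Suppose $x^*$ lies in a patch $K$ of diameter $r\le1/2$, with $p(K)\ge2r^j$ and $W(K)=O(r\sqrt j)$, as for a regular $j$-dimensional distribution. If $m-1$ exceeds $2j\log(1/r)$ by a fixed factor, the error is $O(r+\|\nu\|/\sqrt m)$.
- *Covering numbers.* Suppose $x^*$ lies in one of $M$ given balls of radius $r$. Let $p$ be uniform on their centers, and let $K$ consist of $x^*$ and its center. If $m-1$ exceeds $2\log(2M)$ by a fixed factor, the error is $O(r+\|\nu\|/\sqrt m)$. A convex program thus achieves the covering-number guarantee that [5] proves for posterior sampling.

### 5.2. Optimality among Convex Regularizers

**Theorem 5.2.** *Let $n\ge3$ and $d=d_n(H)\ge4$. There is a set $\Sigma$ of at most $5n^3e^H$ unit vectors with the following property. For every convex $G:\mathbb R^n\to\mathbb R\cup\{\infty\}$ there is $x^*\in\Sigma$ such that, whenever $t>0$ and $\sqrt m\le\sqrt d-2-t$, with probability at least $1-e^{-t^2/3}$ over the Gaussian matrix $\mathcal A$, some $\hat x$ satisfies*
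$$\mathcal A\hat x=\mathcal Ax^*,\qquad G(\hat x)\le G(x^*),\qquad\|\hat x-x^*\|\ge e^{-H/n}.$$

*Proof.* Let $s=\sqrt{d/n}$, so that $(1-s^2)^{n/2}=e^{-H}$. A coordinate of a uniform unit vector has density $c_n(1-a^2)^{(n-3)/2}$ on $[-1,1]$, with $c_n\ge1/2$. It therefore exceeds $s-1/n$ with probability at least $e^{-H}/(2n)$.

Take a $1/n$-net of the sphere with at most $(3n)^n$ points, and draw $\lceil4n^3e^H\rceil$ independent uniform unit vectors. The probability that some net point has inner product below $s-1/n$ with all of them is at most $(3n)^ne^{-2n^2}<1$. Hence there is a set $\Sigma$ of the stated size with $\max_{x\in\Sigma}\langle x,e\rangle\ge s-2/n$ for every unit $e$. Its convex hull contains the centered ball of radius $s-2/n$.

Let $x^*$ maximize $G$ on $\Sigma$. By convexity, $G\le G(x^*)$ on this ball. Let $\hat x$ be the orthogonal projection of $x^*$ onto the row space of $\mathcal A$, so that $\mathcal A\hat x=\mathcal Ax^*$.

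The norm $\|\hat x\|$ is distributed as the norm of the first $m$ coordinates of a uniform unit vector. Its mean is at most $\sqrt{m/n}$. By concentration on the sphere, it exceeds its mean by $a$ with probability at most $e^{-(n-1)a^2/2}$. So, with the stated probability,
$$\|\hat x\|\le(\sqrt m+t)/\sqrt n\le s-2/n.$$
Then $G(\hat x)\le G(x^*)$ and $\|\hat x-x^*\|^2\ge1-s^2=e^{-2H/n}$. ∎

Let $p$ be uniform on $\Sigma$. Every atom satisfies (3) with $H'=H+\log(10n^3)$, and $d_n(H')\le d+2\log(10n^3)$. Theorems 5.1 and 5.2 therefore give the same threshold to leading order whenever $d\gg\log n$.

### 5.3. Random Inpainting

**Theorem 5.3.** *Let $p$ be supported in $[0,1]^n$, and let $x^*$ and $K$ satisfy (3). Let $\mathcal A$ be diagonal with independent Bernoulli$(\theta)$ entries. With probability at least $1-e^{-H}$, Assumption 4.3 holds with*
$$\delta=\sqrt{2H},\qquad\tau=4\delta/\sqrt\theta,\qquad\varepsilon=\varepsilon_K+32\delta^2/\theta.$$
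*Theorem 4.5 then applies with $\Lambda=1$, $\eta=\|\nu\|+r$ and $\kappa^2=n/(2H)+16/\theta$. It gives linear convergence to within*
$$C\Big(\frac{\sqrt H}\theta+\frac{W(K)}{\sqrt H}+\frac{\|\nu\|+r}{\sqrt\theta}\Big)$$
*of $x^*$.*

*Proof.* For all $e$, we have $\langle\xi,e\rangle\le S(e)+\|e\|\operatorname{dist}(\xi,\mathcal C)$. By (5), this has two consequences. First, $S(e)\ge-\delta\|e\|$. Second, with $r_0=16\delta/\theta$, the set
$$U=\{e\in[-1,1]^n:\|e\|=r_0,\ S(e)\le\delta r_0\}$$
has Gaussian width at most $2\delta r_0$, if it is nonempty.

In that case let $Q=\sup_{e\in U}\sum_i(\theta-\mathcal A_{ii})e_i^2$. Symmetrization, the contraction principle for the $2$-Lipschitz maps $e_i\mapsto\mathcal A_{ii}e_i^2$, and comparison of Rademacher with Gaussian averages [15] give
$$\mathbb EQ\le4\sqrt{\pi/2}\,W(U)\le11\delta r_0.$$
The variable $Q$ is a convex $r_0$-Lipschitz function of independent $[0,1]$-valued variables. Hence $\mathbb P(Q>\mathbb EQ+\delta r_0)\le e^{-\delta^2/2}$ [15, Theorem 6.10]. With probability at least $1-e^{-H}$, every $e\in U$ thus satisfies
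$$\|\mathcal Ae\|^2\ge\theta r_0^2-12\delta r_0=\theta r_0^2/4,$$
and so $\tau\|\mathcal Ae\|\ge2\delta r_0$.

It follows that $S(e)+\tau\|\mathcal Ae\|\ge\delta\|e\|$ for all $e\in[-1,1]^n$ of norm $r_0$. Scaling down extends this to larger norms. For smaller norms, $S(e)\ge\delta\|e\|-2\delta r_0$. With (4), this proves Assumption 4.3 for $e\in[-1,1]^n$.

Finally, $\nabla\varphi\in[0,1]^n$ almost everywhere, so $\varphi(\zeta)\le\varphi(0)+\sum_i\max(\zeta_i,0)$. Hence $g=\infty$ outside $[0,1]^n$, which covers all other $e$. ∎

## 6. Conclusion

The Brenier potential turns every data distribution into a convex regularizer whose measurement threshold is optimal in the worst case. PnP-Flow with the OT field attains the resulting accuracy globally and at a linear rate.

The results treat the field (1) as given, and computing it may be hard. Flow matching constrains a network only along the training paths, so our accuracy hypothesis at the queried points does not follow from a small training loss. It holds exactly for models parametrized by a convex potential [24] and evaluated through (1), with $p$ the distribution they generate. Our recovery theorems also use random degradations. Extending them to fixed blurs and masks, and to minibatch OT couplings, remains open.
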